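# Competing with Sparse Combinations of Experts under Limited Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

For exp-concave losses, mixing two experts per round suffices for constant regret against the best single expert. Saad and Blanchard asked whether $O(k)$ experts per round can similarly compete with the best *combination of $k$ experts*. We answer this question by determining how the minimax regret for the square loss grows with the horizon $T$, for every budget. Suppose the learner mixes $p$ experts and observes $m\ge p$. For $k\ge2$, the regret is $\Theta(\log T)$ exactly when $p\ge 2k$. Against equally weighted combinations, it is bounded exactly when $p\ge 2k$. Below this threshold there is an intermediate regime: the regret is $\Theta(T^{1/3})$ when $k<p<2k\le m$. In all other cases with $p\ge k$ it is $\Theta(\sqrt T)$. We also construct an unbiased estimator of loss differences that reduces the dependence on the number of experts $K$ from $K^k$ to $K^2$, which is the optimal power. The same arguments show that online $k$-sparse linear regression admits logarithmic regret if and only if at least $2k$ features can be read per round.

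## 1 Introduction

Aggregating the predictions of many experts is a basic tool of online learning. For exp-concave losses, exponential weighting has regret $O(\log K)$ against the best of $K$ experts, and $O(K\log T)$ against their best convex combination [1]. Both guarantees require every expert to be consulted in every round. When experts are large models or costly measurements, only a few can be consulted. This leads to *prediction with limited advice* [2].

Saad and Blanchard [3, 4] showed that fast rates survive this restriction. A learner that follows one expert per round has regret of order $\sqrt T$, whereas a learner that mixes two has bounded regret.

However, a single expert is often a weak benchmark. A small ensemble whose errors cancel can be far more accurate than any of its members. The natural benchmark for a learner on a budget is therefore the best small ensemble. In Section 6 of [4], the authors ask "if it is possible to have constant regret with respect to $k$-combinations of experts using only $p=\mathcal O(k)$ expert predictions". Treating each combination as a new expert suggests that $2k$ predictions should be enough. It does not show whether $2k$ are needed or what can be done with fewer, and it costs a factor of order $K^k$.

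The closest work is [4]. We use its principle of paying for the variance of loss estimates with the gain from mixing two independent draws. Estimating losses relative to a random anchor goes back to Thune and Seldin [5]. Averaging a pairwise difference over an independent partner recovers the pointwise value up to its mean, an identity also used for unbiased risk estimation by Wang et al. [6]. A similar cancellation gives constant regret in bandits with probes [7, 8]. The online results in this line all compete with a single expert or arm.

In batch learning with full information, proper learning of a non-convex class can be slow [9], and mixing two members of the class restores fast rates [10, 11]. For sparse combinations, these results concern $p=k$ and $p=2k$. We know of no earlier rate for the budgets in between. In online sparse linear regression, Foster, Kale and Karloff [12] obtain regret of order $\sqrt T$ by reading at least $k+2$ features. The logarithmic bounds known to us require realizability and conditions on the design [13].

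This paper makes three contributions.

- We determine the order in $T$ of the minimax regret for all budgets (Table 1). The threshold for fast rates is exactly $2k$, and one expert beyond $k$ already lowers the exponent from $1/2$ to $1/3$.
- For the square loss we obtain regret $O(K^2k\log^3(KT))$ with $p=m=2k$. The power $K^2$ is necessary. For general exp-concave losses, the right power is $K^k$.
- We show that the same threshold governs online sparse linear regression, with no distributional assumption and even for improper learners.

**Table 1.** Minimax regret for the square loss, for fixed $2\le k\le K/2$ and $p\le m\le K$.

| Budget | Against convex combinations of $k$ experts | Against averages of $k$ experts |
|---|---|---|
| $p<k$ | $\Theta(T)$ | $\Theta(T)$ |
| $p=k$, or $k<p\le m<2k$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $k<p<2k\le m$ | $\Theta(T^{1/3})$ | $\Theta(T^{1/3})$ |
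| $p\ge 2k$ | $\Theta(\log T)$ | $O(1)$ |

## 2 Preliminaries

This section fixes the assumptions on the loss, the protocol and the benchmark.

### 2.1 Prediction with Expert Advice

Let $\mathcal X$ be a convex subset of a finite-dimensional normed space. Before the game, an adversary fixes outcomes $y_t$ and predictions $F_{i,t}\in\mathcal X$ for $i\in[K]$ and $t\in[T]$. Let $\mathcal W$ be the probability simplex in $\mathbb R^K$, and let $\mathcal W_j$ consist of its vectors with at most $j$ nonzero entries. The loss of $w\in\mathcal W$ in round $t$ is
$$f_t(w)=\ell\Big(\sum_i w_iF_{i,t},\,y_t\Big).$$
We always assume (E) below. We assume (S) only where stated.

- **(E)** The loss takes values in $[0,1]$, and $e^{-\alpha\ell(\cdot,y)}$ is concave for every $y$, where $\alpha\in(0,1]$. In particular, $f_t$ is convex.
- **(S)** The set $\mathcal X$ lies in the unit ball, and $\ell(\cdot,y)$ is differentiable and $\beta$-smooth. Consequently,
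$$f_t(w')\le f_t(w)+\langle\nabla f_t(w),w'-w\rangle+\tfrac\beta2\|w'-w\|_1^2. \tag{1}$$

The *square loss* is $\ell(z,y)=(z-y)^2/4$ for $z,y\in[-1,1]$. It satisfies both assumptions with $\alpha=\beta=1/2$.

### 2.2 Limited Advice

Fix $1\le p\le m\le K$. In round $t$, the learner chooses $w_t\in\mathcal W_p$ and a set $C_t\supseteq\operatorname{supp}w_t$ with $|C_t|\le m$, possibly at random. It suffers $f_t(w_t)$, and then observes $y_t$ and $(F_{i,t})_{i\in C_t}$.

As in [3], the queried experts reveal their predictions. The protocol of [4] reveals only their individual losses, which is too little to compete with combinations. Indeed, let $K\ge3$ and $y_t=0$. Let one uniformly chosen expert always predict $-1$, and let the others predict $+1$. All individual square losses are equal, and the best pair has loss zero. By Jensen's inequality, any learner has expected loss at least $(1-2/K)^2/4$ per round.

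### 2.3 Sparse Combinations

Throughout, $2\le k\le K/2$.

**Definition 1 (Minimax regret).** Let
$$\mathfrak R_T=\inf_{\text{learner}}\ \sup_{(F,y)}\ \Big(\mathbb E\sum_{t=1}^T f_t(w_t)-\inf_{w\in\mathcal W_k}\sum_{t=1}^T f_t(w)\Big).$$
Define $\mathfrak R_T^{\rm avg}$ in the same way, with $w$ restricted to uniform distributions on $k$ distinct experts.

These quantities correspond to the two readings of "$k$-combination", and $\mathfrak R^{\rm avg}_T\le\mathfrak R_T$. The budget $p$ enters our bounds through
$$\kappa=\frac1{p-k}-\frac1k\qquad(k<p<2k).$$
We set $\kappa=0$ for $p\ge2k$ and $\kappa=\infty$ for $p=k$. In the statements of theorems, $O(\cdot)$ hides only absolute constants.

## 3 The Proposed Approach

The learner alternates at random between measuring loss differences and mixing two candidate combinations. We describe these two steps and then bound the regret. All proofs are in the appendix.

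### 3.1 Unbiased Difference Estimators

Let $\mathcal A$ be a finite set of *candidates*, where candidate $a$ proposes a vector $v_a\in\mathcal W_k$ in the current round.

**Definition 2 (Difference estimator).** A difference estimator with constant $\Lambda$ receives an anchor $u\in\mathcal A$ and a distribution $P$ on $\mathcal A$ with full support. It queries a random set of at most $m$ experts that contains $\operatorname{supp}v_u$. It returns estimates $\widehat c(a)$ of $c(a)=f_t(v_a)-f_t(v_u)$, for all $a\in\mathcal A$, such that
$$\mathbb E\,\widehat c(a)=c(a),\qquad|\widehat c(a)|\le\Lambda,\qquad \mathbb E\sum_aP(a)\widehat c(a)^2\le\Lambda\Big(\sum_aP(a)c(a)^2+\frac1T\Big). \tag{2}$$

The last condition requires the noise to be small whenever the likely candidates have similar losses.

**Theorem 1.** *Let $m\ge2k$.*

*(a) For every loss, there is a difference estimator with constant $\Lambda_0=\binom Kk\big/\binom{m-k}k$.*

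*(b) Suppose that $f_t(v)=b_t+\langle\vartheta_t,\phi(v)\rangle$ for a known map $\phi$ into $\mathbb R^D$ and unknown $b_t,\vartheta_t$. Then there is a difference estimator with constant $2DJ^2$, where $J=1+\lceil\log_2(DT)\rceil$.*

For the square loss, $f_t(v)=\frac14\big(\sum_iv_i(F_{i,t}-y_t)\big)^2$, so part (b) applies with $D=K(K+1)/2$.

The usual estimator for linear bandits [14] is kept bounded by mixing $P$ with a fixed exploration distribution. Its variance then need not shrink with $\sum_aP(a)c(a)^2$. We instead split the candidates into layers of geometrically decreasing mass and estimate each layer separately. The construction combines leverage sampling [15], repeated removal of high-leverage points in the spirit of [16], and a barycentric spanner [17].

### 3.2 Mixing within the Budget

A mixture of two $k$-sparse vectors may use $2k$ experts. For $p>k$, we bring it within budget by thinning one of them.

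Given $v\in\mathcal W_k$, repeat the following step while more than $p-k$ entries are nonzero. Take the two smallest nonzero entries $v_i$ and $v_j$. Give their total mass to $i$ with probability $v_i/(v_i+v_j)$, and to $j$ otherwise. Call the result $\operatorname{Thin}(v)$. The step is that of pivotal sampling [18], and it plays the role of Maurey's sparsification [19].

**Lemma 1.** *Let $p>k$, and assume (S) if $p<2k$. Let $v,v'$ be i.i.d. random vectors in $\mathcal W_k$, and let $\lambda\in(0,1/2]$. Then $w=(1-\lambda)v+\lambda\operatorname{Thin}(v')$ belongs to $\mathcal W_p$, and*
$$\mathbb Ef_t(w)\le\mathbb Ef_t(v)-\frac{\alpha\lambda}8\,\mathbb E\big(f_t(v)-f_t(v')\big)^2+2\beta\kappa\lambda^2 .$$

The gain from mixing is linear in $\lambda$, while the cost of thinning is quadratic. This is why even one additional expert helps.

### 3.3 Regret Bounds

We allow the proposal $v_{t,a}$ of a candidate to depend on the history before round $t$. Given a difference estimator with constant $\Lambda$, set
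$$Q=\frac{32\Lambda\ln|\mathcal A|}{\alpha},\qquad\lambda=\min\Big\{\frac12,\Big(\frac Q{\beta\kappa T}\Big)^{1/3}\Big\},\qquad\eta=\frac{\alpha\lambda}{32\Lambda},$$
with $\lambda=1/2$ when $\kappa=0$. In round $t$, the learner proceeds as follows.

1. Let $P_t(a)\propto\exp\big(-\eta\sum_{s<t}z_s(a)\big)$. Draw $U_t$ and $V_t$ independently from $P_t$, and toss a fair coin.
2. On heads (a *mixing round*), play $(1-\lambda)v_{t,U_t}+\lambda\operatorname{Thin}(v_{t,V_t})$ and set $z_t=0$.
3. On tails (a *measuring round*), play $v_{t,U_t}$. Run the estimator with anchor $U_t$ and distribution $P_t$, and set $z_t=2\widehat c$.

**Theorem 2.** *Let $p>k$, and assume (S) if $p<2k$. For every $a\in\mathcal A$,*
$$\mathbb E\sum_{t=1}^T\big(f_t(w_t)-f_t(v_{t,a})\big)\le2Q+2Q^{2/3}(\beta\kappa T)^{1/3}+1 .$$

Suitable choices of candidates give parts (a) and (b) of the next theorem. Part (c) covers the remaining budgets by a reduction to ordinary bandits.

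**Theorem 3.** *(a) Let $p>k$ and $m\ge2k$, and assume (S) if $p<2k$. With $L_0=\alpha^{-1}\Lambda_0k\ln K$,*
$$\mathfrak R_T^{\rm avg}=O\big(L_0+L_0^{2/3}(\beta\kappa T)^{1/3}\big),$$
$$\mathfrak R_T=O\big(\alpha^{-1}\Lambda_0k\ln(KT)+L_0^{2/3}(\beta\kappa T)^{1/3}\big).$$

*(b) Let $p>k$ and $m\ge2k$. For the square loss, with $L=K^2k\ln^3(KT)$,*
$$\mathfrak R_T=O\big(L+L^{2/3}(\kappa T)^{1/3}\big).$$

*(c) Let $p\ge k$, and assume (S). With $n=k\binom Kk$, we have $\mathfrak R_T\le(1+2\beta)\sqrt{2nT\ln n}$.*

For $p=m=2k$, the terms containing $\kappa$ vanish. Every bounded exp-concave loss therefore admits constant regret against averages of $k$ experts, and logarithmic regret against their convex combinations.

## 4 Optimality

This section shows that the rates above cannot be improved, and then applies the arguments to regression.

### 4.1 Dependence on the Horizon

**Theorem 4.** *For the square loss, the following bounds hold for all $T\ge1$.*

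*(a) If $p<k$, then $\mathfrak R_T^{\rm avg}\ge\frac T4\big(\frac1p-\frac1k\big)$.*

*(b) If $k\le p<2k$, then $\mathfrak R_T^{\rm avg}\ge\frac1{256}\min\big\{\sqrt T/k,\ (\kappa T)^{1/3}\big\}$, even when $m=K$.*

*(c) If $m<2k$, then $\mathfrak R_T^{\rm avg}\ge\sqrt T/(960k)$. This holds even if the learner may play any $w_t\in\mathcal W$.*

*(d) For all $p$ and $m$, $\mathfrak R_T\ge\frac16\ln(1+T/2)$.*

Theorems 3 and 4 together prove Table 1. Parts (b) and (c) are two separate obstacles. Fast rates require mixing $2k$ experts at once, and they also require observing $2k$ experts at once. The quantity $\kappa$ appears with the same exponent in the upper and lower bounds. Part (d) is the classical Bayesian argument (see, e.g., [20]). It shows that constant regret against arbitrary weights is impossible even with full information.

### 4.2 Dependence on the Number of Experts

**Theorem 5.** *Let $m\ge k$, and put $n_r=\min\big\{T,\big\lfloor\binom Kr\big/\big(2\binom mr\big)\big\rfloor\big\}$.*

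*(a) For the square loss, $\mathfrak R_T\ge n_2/(8p)$.*

*(b) There is a loss satisfying (E) with $\alpha=\ln2$ for which $\mathfrak R_T^{\rm avg}\ge n_k/4$.*

For fixed $2k\le p\le m$, the powers $K^k$ in Theorem 3(a) and $K^2$ in Theorem 3(b) are therefore both optimal.

### 4.3 Online Sparse Linear Regression

In the model of [12], an oblivious adversary fixes $x_t\in\mathbb R^d$ and $y_t$ with $\|x_t\|_2\le1$ and $|y_t|\le1$. In each round, the learner selects a set of at most $k'$ coordinates, reads them, predicts any real number, and then sees $y_t$. Regret is measured in squared error against the best $k$-sparse vector of Euclidean norm at most one.

**Theorem 6.** *Let $d\ge2k$.*

*(a) If $k'\ge2k$, the minimax regret is $O\big(k\ln(dT)\cdot\min\{\binom dk,\ d^2\ln^2(dT)\}\big)$.*

*(b) If $k'<2k$, it is at least $\sqrt T/(480k)-1/8$.*

Thus the $\sqrt T$ rate of [12] is optimal for $k+2\le k'<2k$, and it becomes logarithmic at $k'=2k$.

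## 5 Conclusion

We determined how many experts must be mixed and observed to compete with the best combination of $k$ experts. For the square loss, $2k$ is necessary and sufficient for logarithmic regret. If $2k$ experts can be observed, every mixing budget strictly between $k$ and $2k$ gives regret of order $T^{1/3}$. The exact joint dependence on $K$, $m$, $k$ and $T$ remains open.

## References

[1] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[2] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

[3] E. M. Saad and G. Blanchard. Fast rates for prediction with limited expert advice. *NeurIPS*, 2021.

[4] E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. *ALT*, 2023. arXiv:2210.02256.

[5] T. S. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018.

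[6] W. Wang, L. Feng, Y. Jiang, G. Niu, M.-L. Zhang, and M. Sugiyama. Binary classification with confidence difference. *NeurIPS*, 2023.

[7] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

[8] Y. Guan. Bandits with probing: Optimal coverage and the role of feedback. arXiv:2609.15248, 2026.

[9] W. S. Lee, P. Bartlett, and R. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 1998.

[10] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

[11] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

[12] D. Foster, S. Kale, and H. Karloff. Online sparse linear regression. *COLT*, 2016.

[13] S. Kale, Z. Karnin, T. Liang, and D. Pál. Adaptive feature selection: Computationally efficient online sparse linear regression under RIP. *ICML*, 2017.

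[14] S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

[15] P. Drineas, M. Mahoney, and S. Muthukrishnan. Sampling algorithms for $\ell_2$ regression and applications. *SODA*, 2006.

[16] A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[17] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[18] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 1998.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[20] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[21] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

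## A Proof of Theorem 1

Note that $|c(a)|\le1$ for all $a$.

**Part (a).** For each $a$, fix a $k$-set $S_a\supseteq\operatorname{supp}v_a$. Draw a uniformly random set $R\subseteq[K]$ of size $m-k$, and query $R\cup\operatorname{supp}v_u$. Since $\Pr(S_a\subseteq R)=1/\Lambda_0$, the estimates
$$\widehat c(a)=\Lambda_0\,\mathbf 1\{S_a\subseteq R\}\,c(a)$$
satisfy (2). They can be computed from the feedback.

**Part (b).** Put $x_a=\phi(v_a)-\phi(v_u)$, so that $c(a)=\langle\vartheta_t,x_a\rangle$. For any one candidate $b$, the value $c(b)$ can be observed by querying the at most $2k$ experts in $\operatorname{supp}v_u\cup\operatorname{supp}v_b$.

*The layers.* Let $A_1=\mathcal A$. For $j<J$, define
$$P_j=P(\cdot\mid A_j),\qquad M_j=\sum_aP_j(a)x_ax_a^\top,\qquad h_j(a)=x_a^\top M_j^\dagger x_a,$$
$$A_{j+1}=\{a\in A_j:h_j(a)>2D\}.$$
If $A_j$ is empty, all later sets are empty. The mean of $h_j$ under $P_j$ is $r_j=\operatorname{rank}M_j\le D$. Markov's inequality gives $P(A_{j+1})\le P(A_j)/2$, and hence $P(A_J)\le1/(DT)$.

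The layers $B_j=A_j\setminus A_{j+1}$ for $j<J$, together with $B_J=A_J$, partition $\mathcal A$. For each nonempty layer, we construct estimates $e_j(a)$, $a\in B_j$, from one observed value $c(b)$.

*Layers $j<J$.* Let $\omega(b)=(r_j+D)/(h_j(b)+D)$. Draw $b$ with probability $P_j(b)/\omega(b)$; these probabilities sum to one. Set
$$e_j(a)=\omega(b)\,\big(x_a^\top M_j^\dagger x_b\big)\,c(b).$$
Since $P_j(a)>0$, the vector $x_a$ lies in the range of $M_j$. Therefore
$$\mathbb E\,e_j(a)=x_a^\top M_j^\dagger M_j\vartheta_t=c(a).$$
The Cauchy–Schwarz inequality and $h_j(a)\le2D$ give
$$|e_j(a)|\le\sqrt{2D}\cdot\frac{2D\sqrt{h_j(b)}}{h_j(b)+D}\le\sqrt2\,D .$$
Moreover, $\sum_{a\in A_j}P(a)(x_a^\top M_j^\dagger x_b)^2=P(A_j)h_j(b)$. Since $\omega(b)h_j(b)\le 2D$, it follows that
$$\mathbb E\sum_{a\in B_j}P(a)e_j(a)^2\le\sum_{b\in A_j}P(b)\,\omega(b)h_j(b)\,c(b)^2\le2D\sum_bP(b)c(b)^2. \tag{3}$$

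*The last layer.* Let $r\le D$ be the dimension of the span of $\{x_a:a\in B_J\}$. If $r=0$, take $e_J=0$. Otherwise choose, among these vectors, a basis $x_{b_1},\dots,x_{b_r}$ of maximal volume. By Cramer's rule, every $a\in B_J$ has a representation $x_a=\sum_i\gamma_i(a)x_{b_i}$ with $|\gamma_i(a)|\le1$.

Draw $i$ uniformly from $[r]$, and set $e_J(a)=r\gamma_i(a)c(b_i)$. This estimate is unbiased and bounded by $D$. Hence
$$\mathbb E\sum_{a\in B_J}P(a)e_J(a)^2\le D^2P(A_J)\le D/T. \tag{4}$$

*The estimator.* Draw $j$ uniformly from $[J]$. Return $\widehat c(a)=Je_j(a)$ for $a\in B_j$, and $\widehat c(a)=0$ otherwise. The estimates are unbiased and bounded by $\sqrt2DJ$. By (3) and (4),
$$\mathbb E\sum_aP(a)\widehat c(a)^2=J\sum_{j=1}^J\mathbb E\sum_{a\in B_j}P(a)e_j(a)^2\le2DJ^2\sum_aP(a)c(a)^2+\frac{JD}T .$$
Thus (2) holds with $\Lambda=2DJ^2$. ∎

## B Proof of Lemma 1

The support of $w$ has size at most $k+(p-k)=p$. Write $f=f_t$ and $\delta=f(v)-f(v')$.

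*The gain from mixing.* Apply (E) at $\bar w=(1-\lambda)v+\lambda v'$ and at $\bar w'=\lambda v+(1-\lambda)v'$. Multiplying the two inequalities gives
$$e^{-\alpha(f(\bar w)+f(\bar w'))}\ge e^{-\alpha(f(v)+f(v'))}\Big(1+2\lambda(1-\lambda)\big(\cosh(\alpha\delta)-1\big)\Big).$$
The last factor is at least $1+\lambda\alpha^2\delta^2/2$. Since $\ln(1+x)\ge x/2$ on $[0,1]$,
$$f(\bar w)+f(\bar w')\le f(v)+f(v')-\alpha\lambda\delta^2/4 .$$
The vectors $\bar w$ and $\bar w'$ have the same law. Therefore $\mathbb Ef(\bar w)\le\mathbb Ef(v)-\frac{\alpha\lambda}8\mathbb E\delta^2$.

*The cost of thinning.* If $p\ge2k$, then $w=\bar w$ and we are done. Otherwise, consider a thinning step applied to a vector with $j$ nonzero entries. Its two smallest nonzero entries $x,x'$ satisfy $x+x'\le2/j$. Conditionally on everything before the step, the increment has mean zero, and its expected squared $\ell_1$ norm is
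$$\frac{x}{x+x'}(2x')^2+\frac{x'}{x+x'}(2x)^2=4xx'\le\frac4{j^2}.$$
By (1), the step raises the expected loss of the mixture by at most $2\beta\lambda^2/j^2$. Each $j\in\{p-k+1,\dots,k\}$ occurs at most once, and $\sum_{j=p-k+1}^kj^{-2}\le\kappa$. Hence $\mathbb Ef(w)\le\mathbb Ef(\bar w)+2\beta\kappa\lambda^2$. ∎

## C Proof of Theorem 2

Let $\mathbb E_t$ denote expectation given the history before round $t$. Define
$$\bar f_t=\sum_aP_t(a)f_t(v_{t,a}),\qquad\mathcal V_t=\mathbb E_t\big(f_t(v_{t,U_t})-f_t(v_{t,V_t})\big)^2 .$$
Averaging (2) over the anchor and the coin gives
$$\mathbb E_tz_t(a)=f_t(v_{t,a})-\bar f_t,\qquad\mathbb E_t\langle P_t,z_t\rangle=0,\qquad\mathbb E_t\langle P_t,z_t^2\rangle\le2\Lambda(\mathcal V_t+1/T).$$

We have $\eta|z_t(a)|\le2\eta\Lambda=\alpha\lambda/16\le1$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$. Telescoping the logarithm of the total weight therefore yields
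$$\sum_t\big(\langle P_t,z_t\rangle-z_t(a)\big)\le\frac{\ln|\mathcal A|}\eta+\eta\sum_t\langle P_t,z_t^2\rangle .$$
Taking expectations,
$$\mathbb E\sum_t\big(\bar f_t-f_t(v_{t,a})\big)\le\frac Q\lambda+\frac{\alpha\lambda}{16}\,\mathbb E\sum_t\mathcal V_t+1. \tag{5}$$

A measuring round has conditional expected loss $\bar f_t$, and Lemma 1 bounds that of a mixing round. Thus
$$\mathbb E_tf_t(w_t)\le\bar f_t-\frac{\alpha\lambda}{16}\mathcal V_t+\beta\kappa\lambda^2. \tag{6}$$
Sum (6) over $t$, take expectations and add (5). The terms containing $\mathcal V_t$ cancel, leaving $Q/\lambda+\beta\kappa\lambda^2T+1$. Substituting the value of $\lambda$ gives the claim. ∎

## D Proof of Theorem 3

Let $\mathcal G$ be the set of vectors in $\mathcal W_k$ whose entries are multiples of $1/(kT)$.

**Lemma 2.** *We have $\ln|\mathcal G|\le2k\ln(KT)$. For every $w\in\mathcal W_k$, there is $g\in\mathcal G$ such that $f_t(g)\le f_t(w)+1/T$ for all $t$.*

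*Proof.* The first claim follows from $|\mathcal G|\le K^k(kT+1)^k$. For the second, round each entry of $(1-1/T)w$ up to a multiple of $1/(kT)$. The total mass is at most one. Put the remaining mass on a coordinate in $\operatorname{supp}w$. The result has the form $g=(1-1/T)w+w'/T$ with $w'\in\mathcal W$. Convexity and $0\le f_t\le1$ give the bound. ∎

**Part (a).** Let the candidates be the $k$-subsets $S\subseteq[K]$, and use the estimator of Theorem 1(a), with $S$ itself as the $k$-set attached to candidate $S$. Then $Q\le32L_0$. If each $S$ proposes the uniform distribution on $S$, Theorem 2 gives the bound on $\mathfrak R_T^{\rm avg}$.

To bound $\mathfrak R_T$, we let each candidate learn its weights. Let $I_{t,S}$ indicate that $t$ is a measuring round whose random set $R$ contains $S$. Given the past, $I_{t,S}$ has mean $1/(2\Lambda_0)$. Let $\mathcal G_S$ be the set of grid points supported in $S$. Candidate $S$ proposes the mean $v_{t,S}$ of the distribution
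$$\pi_{t,S}(g)\propto\exp\Big(-\alpha\sum_{s<t}I_{s,S}f_s(g)\Big),\qquad g\in\mathcal G_S,$$
which can be computed from the feedback.

By (E), $e^{-\alpha f_t(v_{t,S})}\ge\sum_g\pi_{t,S}(g)e^{-\alpha f_t(g)}$. Multiplying over the rounds with $I_{t,S}=1$ shows that, for every $g\in\mathcal G_S$,
$$\sum_tI_{t,S}\big(f_t(v_{t,S})-f_t(g)\big)\le\alpha^{-1}\ln|\mathcal G| .$$
The difference in parentheses is determined before round $t$. Taking expectations therefore gives
$$\mathbb E\sum_t\big(f_t(v_{t,S})-f_t(g)\big)\le2\alpha^{-1}\Lambda_0\ln|\mathcal G| .$$
Adding the bound of Theorem 2 and applying Lemma 2 proves the claim.

**Part (b).** Take $\mathcal A=\mathcal G$, where each grid point proposes itself. Theorem 1(b) gives $\Lambda=O(K^2\ln^2(KT))$, so $Q=O(L)$. Now apply Theorem 2 and Lemma 2.

**Part (c).** We use the guarantee for Exp3 in [21, Theorem 3.1]. For $n$ arms and losses in $[0,1]$ that may depend on the past, its expected cumulative loss exceeds that of any fixed arm by at most $\sqrt{2nT\ln n}$.

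Let the arms be the pairs $(S,i)$ with $|S|=k$ and $i\in S$. Let $q_t$ be the distribution used by Exp3, and let $v_{t,S}\in\mathcal W_k$ be the conditional law of $i$ given $S$ under $q_t$. Give arm $(S,i)$ the loss
$$g_t(S,i)=f_t(v_{t,S})+\langle\nabla f_t(v_{t,S}),\,\mathbf e_i-v_{t,S}\rangle,$$
where $\mathbf e_i$ is the $i$-th unit vector. By convexity and (1), this value lies in $[-2\beta,1]$.

When Exp3 draws $(S,i)$, play $v_{t,S}$ and query $S$, which reveals $g_t(S,i)$. The conditional expected loss of the learner equals $\langle q_t,g_t\rangle$. For $w\in\mathcal W$ supported in $S$, convexity gives $\sum_iw_ig_t(S,i)\le f_t(w)$. Rescale the losses to $[0,1]$, and average the Exp3 guarantee over the arms $(S,i)$ with weights $w_i$. This proves the claim. ∎

## E Proof of Theorem 4

We draw the sequence at random. The worst-case regret is then at least the expected excess loss over any admissible comparator, which may depend on the hidden parameter of the construction. We compute with squared errors $(z-y)^2$ and divide by four at the end.

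A construction with fewer than $K$ experts extends to $K$ experts by adding copies of the first one. Merging the copies enlarges neither the support of $w_t$ nor the queried set.

Parts (b) and (c) use $2k$ experts, divided into two groups of size $k$. Let $\chi\in\{\pm1\}^{2k}$ record the groups. The hidden parameter is a uniform sign $\theta$, and the comparator is the average of the group $\{i:\chi_i=\theta\}$. Let $\mathrm{TV}$ be the total variation distance between the laws of the interaction under the two values of $\theta$. Every $[-1,1]$-valued function $X$ of the interaction satisfies
$$\mathbb E[1-\theta X]\ge1-\mathrm{TV}. \tag{7}$$

### E.1 Part (a)

Let $y_t=0$, and let all predictions be independent uniform signs. The expected squared error of $w$ is $\|w\|_2^2$. This is at least $1/p$ on $\mathcal W_p$, and it equals $1/k$ for an average of $k$ experts.

### E.2 Part (b)

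Set
$$\varepsilon=\frac1{4\sqrt T},\qquad\Delta=\min\Big\{\frac1{6k},\Big(\frac{\kappa\varepsilon}{128}\Big)^{1/3}\Big\}.$$
Given $\theta$, the rounds are i.i.d. In each round, $y\in\{\pm1\}$ has mean $\theta\varepsilon$. Independently of $y$, draw uniform signs $\sigma_1,\dots,\sigma_{2k}$, and let
$$F_i=\Delta\chi_i+\tfrac14(\sigma_i-\bar\sigma_i),$$
where $\bar\sigma_i$ is the mean of the signs in the group of $i$. Then $|F_i|\le1$.

For $w\in\mathcal W$, let $w_+$ and $w_-$ be its restrictions to the two groups, with masses $\mu_+$ and $\mu_-$. Put $X=\mu_+-\mu_-$. The expected squared error of $w$ is $1-2\theta\varepsilon\Delta X+\Delta^2X^2+N(w)$, where
$$N(w)=\frac1{16}\Big(\|w_+\|_2^2-\frac{\mu_+^2}k\Big)+\frac1{16}\Big(\|w_-\|_2^2-\frac{\mu_-^2}k\Big).$$
Both terms of $N(w)$ are nonnegative. The comparator has $X=\theta$ and $N=0$. Since $1-X^2=4\mu_+\mu_-$, the excess error of $w$ is
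$$2\varepsilon\Delta(1-\theta X)-\Gamma(w),\qquad\Gamma(w)=4\Delta^2\mu_+\mu_--N(w). \tag{8}$$

We claim that $\Gamma(w)\le\varepsilon\Delta/2$ for all $w\in\mathcal W_p$. There are two cases.

- Suppose $w$ has at most $k-1$ nonzero entries in each group. Then
$$N(w)\ge\frac{\mu_+^2+\mu_-^2}{16k(k-1)}\ge\frac1{32k^2}\ge\Delta^2,$$
so $\Gamma(w)\le0$.
- Suppose $w$ uses all of one group, say the positive one. If $p=k$, then $\mu_-=0$ and $\Gamma(w)\le0$. Otherwise $w_-$ has at most $p-k$ nonzero entries, so $N(w)\ge\kappa\mu_-^2/16$. Hence
$$\Gamma(w)\le4\Delta^2\mu_--\frac{\kappa\mu_-^2}{16}\le\frac{64\Delta^4}\kappa\le\frac{\varepsilon\Delta}2 .$$

Only the outcomes depend on $\theta$. The Kullback–Leibler divergence between their two laws is $T\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le1/6$. Pinsker's inequality gives $\mathrm{TV}\le1/2$.

By (7), (8) and the claim, the expected excess error is at least $\varepsilon\Delta/2$ in every round. Therefore
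$$\mathfrak R_T^{\rm avg}\ge\frac{T\varepsilon\Delta}8=\min\Big\{\frac{\sqrt T}{192k},\ \frac{(\kappa T)^{1/3}}{256}\Big\}.$$

### E.3 Part (c)

Write $H^2(\rho,\rho')=\int(\sqrt\rho-\sqrt{\rho'})^2$. This quantity is subadditive over products and does not increase under processing. The total variation distance is at most $H$.

Let $\rho$ be the symmetric density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$. Its square root is absolutely continuous on $\mathbb R$, and $\int((\sqrt\rho)')^2=4\pi^2$. By the Cauchy–Schwarz inequality,
$$H^2\big(\rho(\cdot-h),\rho(\cdot+h)\big)\le16\pi^2h^2. \tag{9}$$

*The construction.* Let $\Delta=1/(60k\sqrt T)$ and $\Pi=I-\chi\chi^\top/(2k)$. In each round, independently draw a uniform sign $\xi$ and variables $G_0,G_1,\dots,G_{2k}$ with density $\rho$. Let $G=(G_1,\dots,G_{2k})$, and let $\bar G$ be the mean of its entries. Set
$$F=\Pi G+\theta\Delta\xi\chi,\qquad y=\bar G+G_0+\xi/2 .$$
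All these values lie in $[-1,1]$.

*The excess error.* For $w\in\mathcal W$, put $X=\langle\chi,w\rangle$. The expected squared error of $w$ is
$$\mathbb E\big(\langle w,\Pi G\rangle-\bar G\big)^2+\mathbb EG_0^2+(1/2-\theta\Delta X)^2 .$$
The mean of $\Pi G$ over either group equals $\bar G$, so the first term vanishes for the comparator. The excess error of $w$ is therefore at least
$$(1/2-\theta\Delta X)^2-(1/2-\Delta)^2=\Delta(1-\theta X)(1-\Delta-\theta\Delta X)\ge\frac\Delta2(1-\theta X). \tag{10}$$

*The information.* Since $m<2k$, some expert is not queried in the current round. Let $j$ be the first such expert. This index is determined before the data of the round are drawn. Define
$$G'=G-2k\Delta\,\theta\xi\chi_j\mathbf e_j,\qquad G_0'=G_0+\Delta\theta\xi\chi_j .$$
Since $\Pi\mathbf e_j=\mathbf e_j-\chi_j\chi/(2k)$, we have
$$F_i=(\Pi G')_i\quad(i\ne j),\qquad y=\bar G'+G_0'+\xi/2. \tag{11}$$

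Consider the pair $W=(-\xi\chi_jG_j',\ \xi\chi_jG_0')$. Given $\theta$, the past, $j$, $\xi$ and the other entries of $G$, its coordinates are independent. By the symmetry of $\rho$, their densities are $\rho(\cdot-2k\Delta\theta)$ and $\rho(\cdot-\Delta\theta)$.

By (11), the whole interaction can thus be generated from $T$ independent copies of $W$ and from randomness independent of $\theta$. It follows from (9) that
$$\mathrm{TV}^2\le16\pi^2(4k^2+1)\Delta^2T\le\frac{80\pi^2}{3600}<\frac14 .$$
By (7) and (10), the expected excess error is at least $\Delta/4$ in every round. Hence $\mathfrak R_T^{\rm avg}\ge\Delta T/16=\sqrt T/(960k)$.

### E.4 Part (d)

Take two experts that always predict $-1$ and $+1$. Draw $\mu$ uniformly from $[-1,1]$, and let the outcomes be i.i.d. signs with mean $\mu$. The comparator predicts $\mu$.

The expected excess error in round $t$ is at least the expected posterior variance of $\mu$. For the uniform prior, this equals $2/(3(t+1))$. Hence
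$$\mathfrak R_T\ge\sum_{t=1}^T\frac1{6(t+1)}\ge\frac16\ln(1+T/2). \qquad ∎$$

## F Proof of Theorem 5

Both parts hide a uniformly random $r$-subset $S^*\subseteq[K]$. In each round, draw fresh symbols $\sigma\in\mathbb Z_M^K$ uniformly, subject to $\sum_{i\in S^*}\sigma_i=1$. The prediction of expert $i$ depends only on $i$ and $\sigma_i$, and the outcome is constant.

On any set that does not contain $S^*$, the symbols are independent and uniform. Compare the game with a null game in which all symbols are independent and uniform. For fixed $S^*$, the two games have the same law up to and including the choice of the first set $C_t\supseteq S^*$. In the null game, the queried sets are independent of $S^*$. A union bound therefore gives
$$\Pr\big(S^*\subseteq C_t\text{ for some }t\le n_r\big)\le n_r\binom mr\Big/\binom Kr\le\frac12 .$$
So for each $t\le n_r$, the event $S^*\not\subseteq C_t$ has probability at least $1/2$. On this event, the symbols in $\operatorname{supp}w_t$ are conditionally independent and uniform.

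**Part (a).** Take $r=M=2$, $F_i=(-1)^{\sigma_i}$ and $y=0$. The average over $S^*$ always has loss zero. On the event above, the learner's conditional expected loss is $\|w_t\|_2^2/4\ge1/(4p)$. Summing over $t\le n_2$ gives the claim.

**Part (b).** Take $r=k$ and $M=2\binom Kk$. Let $\mathcal X$ be the set of distributions on $[K]\times\mathbb Z_M$. Expert $i$ predicts the point mass at $(i,\sigma_i)$.

Call a set $E$ of $k$ points *good* if their first coordinates are distinct and their second coordinates sum to one. Let $u_E$ be the uniform distribution on $E$. Define
$$\nu(z)=\max\Big\{\sum_{E\text{ good}}\pi_E\ :\ \pi\ge0,\ \sum_{E\text{ good}}\pi_Eu_E\le z\Big\},\qquad\ell(z)=\log_2\frac2{1+\nu(z)} .$$
The function $\nu$ is concave and takes values in $[0,1]$. Hence (E) holds with $\alpha=\ln2$.

The average over $S^*$ has $\nu=1$ and loss zero. On the event above, the support of the learner's prediction contains a good set with conditional probability at most $\binom Kk/M=1/2$. If it contains none, the loss is one. Summing over $t\le n_k$ gives the claim. ∎

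## G Proof of Theorem 6

**Part (a).** On the Euclidean unit ball, $f_t(w)=(\langle w,x_t\rangle-y_t)^2/4$ takes values in $[0,1]$. It is $1/2$-exp-concave and $1$-Lipschitz there. It is also affine in $\phi(w)=\big((w_i)_i,(w_iw_j)_{i\le j}\big)$, which has dimension $D=d(d+3)/2$.

Run the learner of Section 3.3 with $p=m=2k$, treating coordinates as experts and using $k$-sparse vectors in the ball as proposals. No thinning occurs. The proofs of Theorem 1, Lemma 1 and Theorem 2 then use the simplex only as a convex domain, so they apply unchanged.

Replace $\mathcal G$ by the union, over all $k$-sets $S$, of a $(1/T)$-net of the unit ball of $\mathbb R^S$. The nets can be chosen so that $|\mathcal G|\le\binom dk(3T)^k$. By the Lipschitz property, the best point of $\mathcal G$ has cumulative loss within one of the best comparator.

The argument for Theorem 3(a) now gives regret $O\big(\binom dkk\ln(dT)\big)$. The argument for Theorem 3(b) gives $O\big(d^2k\ln^3(dT)\big)$.

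**Part (b).** Use the construction of Appendix E.3, with feature vector $F/\sqrt{2k}$ padded by zeros and with label $y/\sqrt2$. The comparator has entries $1/\sqrt k$ on the group $\{i:\chi_i=\theta\}$. This scaling halves all squared errors, so we compute with $F$ and $y$ and divide by two at the end.

Let $j$ be the first of the $2k$ coordinates that is not read, and put $X=-\chi_j$. The mean $\bar F$ of $F$ over the group with sign $X$ is a function of $F_{-j}=(F_i)_{i\ne j}$, and
$$y=\bar F+(1/2-\theta\Delta X)\xi+G_0 .$$
Condition on $\theta$, the past and the learner's randomness. Any prediction based on $F_{-j}$ has expected squared error at least
$$\mathbb E\operatorname{Var}(y\mid F_{-j})=\mathbb EG_0^2+(1/2-\theta\Delta X)^2\Big(1-\mathbb E\big[\mathbb E[\xi\mid F_{-j}]^2\big]\Big).$$
Let $\rho_+$ and $\rho_-$ be the densities of $F_{-j}$ given $\xi=+1$ and $\xi=-1$. By (9) and (11),
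$$\mathbb E\big[\mathbb E[\xi\mid F_{-j}]^2\big]=\int\frac{(\rho_+-\rho_-)^2}{2(\rho_++\rho_-)}\le H^2(\rho_+,\rho_-)\le64\pi^2k^2\Delta^2\le\frac1{4T}.$$

By (10), the excess error is therefore at least $\frac\Delta2(1-\theta X)-\frac1{4T}$. The bound $\mathrm{TV}\le1/2$ of Appendix E.3 still holds, because the learner sees only $F_{-j}$ and $y$ in each round. Summing over the rounds and using (7), the regret is at least
$$\frac12\Big(\frac{\Delta T}4-\frac14\Big)=\frac{\sqrt T}{480k}-\frac18. \qquad ∎$$

## H Limitations

Our upper bounds hold in expectation, against an oblivious adversary, and with a known horizon. The orders in Table 1 are exact in $T$, but their constants depend on the other parameters. The powers of $K$ are matched only for fixed budgets with $p\ge2k$, and only up to logarithmic factors. The algorithms take time exponential in $k$; for online sparse regression, computational hardness is proved in [12].
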